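\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{The slowest convergence of perturbed invariant subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how slowly an invariant subspace of an $n\times n$ matrix $A+tD$ can approach its limit as $t\to0^+$, assuming that the eigenvalues are distinct for small $t\ne0$. The eigenvalues move by $O(t^{1/n})$, but the smallest fractional order of a subspace in the gap metric is exactly $1/g(n)$, where $g(n)=\exp((1+o(1))\sqrt{n\log n})$ is Landau's function. We also find the exact value for each dimension of the subspace and, for analytic perturbations, for each Jordan structure with a single eigenvalue. Xu's fractional order expansions assume a generic condition and a separation condition. Neither condition alone keeps the order above a fixed negative power of $n$. Without the generic condition, it is NP-hard to decide whether a given invariant subspace of $A$ is one of the limits.
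\end{abstract}

\noindent{\bf Keywords} Invariant subspace, Perturbation, Jordan block, Gap metric, Landau's function

\noindent{\bf AMS subject classification} 15A18, 47A15, 47A55, 68Q17

\section{Introduction}
The eigenvalues of an $n\times n$ matrix $A+tD$ are power series in fractional powers of $t$, and no exponent lies between $0$ and $1/n$ \cite{Kat80}. Under a generic condition on $D$, a Jordan block of $A$ of size $\rho$ produces eigenvalues that move with order $t^{1/\rho}$ \cite{Lid66,MorBO97,VisL60}. Xu \cite{Xu23} extended this theory to invariant subspaces. He assumes the generic condition, and also that the selected eigenvalues differ from the others in their leading terms. For eigenvalues of order $t^{1/\rho}$ he obtains a basis $H_0+t^{1/\rho}H_1+\cdots$ with formulas for $H_0$ and $H_1$. Eigenvalues of different orders are handled by direct sums, and the nongeneric case is left open.

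Other estimates also have exponents of at least $1/n$. This is so for invariant subspaces that persist under all small perturbations \cite{GohLR86,RanRR93}. The exponent $1/n$ is also stated in \cite{MinNO21} for the distance from a perturbed Schur decomposition to a suitably chosen Schur decomposition of $A$.

We ask what order can be guaranteed when Xu's assumptions are relaxed. Our starting point is his observation that $H_0$ may be rank deficient \cite[Example 1]{Xu23}. If eigenvectors of \emph{different} fractional orders become dependent in the limit, then passing to a well conditioned basis adds and subtracts their orders. We show that the result can be as small as the denominators permit.

Let $g(n,d)$ be the largest least common multiple of at most $d$ positive integers with sum at most $n$. Then $g(n)=g(n,n)$ is Landau's function, and $\log g(n)\sim\sqrt{n\log n}$ \cite{Lan03}. All our results concern perturbed matrices with distinct eigenvalues for small $t\neq0$. We prove that the smallest order of an $r$-dimensional invariant subspace of $A+tD$ is exactly
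\[
1/g(n,\min\{r,n-r\}).
\]
For $n=100$ the minimum over $r$ is $1/232792560$. For $n\ge5$ the order $1/g(n)$ occurs with two Jordan blocks and with eigenvalues whose leading terms are all different. The order $1/g(n)^{1-o(1)}$ occurs under the generic condition, with $A$ an orthogonal projector. If $A$ has a single eigenvalue and analytic perturbations are allowed, the smallest order is $1/n$ for one Jordan block and $1/g(n)$ for every other Jordan structure. The lower bounds on the order follow from classical monodromy theory. Our contribution is the construction of perturbations that attain them.

Section~\ref{pre} collects the definitions and two basic tools. Section~\ref{one} removes each of the two assumptions in turn. The exact orders are derived in Section~\ref{exact}, the hardness result is in Section~\ref{limit}, and Section~\ref{con} concludes.

Rows, columns and unit vectors $e_i$ are numbered from $0$. We write $J_q$ for the upper triangular nilpotent Jordan block of size $q$, and $Z_q(t)=J_q+te_{q-1}e_0^T$. The gap $\theta(U,V)$ is the spectral norm of the difference of the orthogonal projectors onto $U$ and $V$. Analytic means analytic near $0$. Asymptotic statements refer to $t\to0^+$, and $f\asymp h$ means $f=O(h)$ and $h=O(f)$. A pencil is a matrix function $A+tD$.

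\section{Preliminaries}\label{pre}
Call an analytic matrix function $M(t)\in\mathbb C^{n\times n}$ \emph{splitting} if its eigenvalues $\lambda_1(t),\ldots,\lambda_n(t)$ are distinct for small $t\ne0$. They are convergent Puiseux series, and continuation around $0$ permutes them by a permutation $\sigma$ \cite[Chapter II]{Kat80}. For small $t>0$, the invariant subspaces of $M(t)$ are the spans $V_\Sigma(t)$ of the eigenvectors belonging to subsets $\Sigma$ of the eigenvalues. The following argument is standard; compare \cite{GohLR86,Kat80}.

\begin{lemma}\label{mono}
If $\sigma^L\Sigma=\Sigma$, then $V_\Sigma(t)=\range H(t^{1/L})$, where $H$ is analytic and $H(0)$ has full column rank.
\end{lemma}
\begin{proof}
The spectral projector $\sum_{\lambda_j\in\Sigma}\prod_{l\ne j}(M-\lambda_lI)/(\lambda_j-\lambda_l)$ is meromorphic in some root of $t$. It is single valued in $z=t^{1/L}$, so it is meromorphic in $z$. Take $r=|\Sigma|$ independent columns, and choose an $r\times r$ submatrix of them whose determinant has the lowest order in $z$. Postmultiply the columns by its inverse. The result contains $I_r$, and it is analytic by Cramer's rule.
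\end{proof}

Hence $V_\Sigma(t)$ has a limit $V_\Sigma(0)$. Unless the subspace is constant,
\[
\theta(V_\Sigma(t),V_\Sigma(0))\asymp t^\alpha
\]
for a positive integer multiple $\alpha$ of $1/L$. We call $\alpha$ the \emph{order} of $V_\Sigma$, with $\alpha=\infty$ for a constant subspace. If $|\Sigma|=r$ with $0<r<n$, at most $\min\{r,n-r\}$ cycles of $\sigma$ meet both $\Sigma$ and its complement. Taking for $L$ the least common multiple of their lengths gives
\begin{equation}\label{bound}
\alpha\ge 1/g(n,\min\{r,n-r\})\ge 1/g(n).
\end{equation}
An analytic similarity that is invertible at $0$ preserves every order below $1$, since it differs from a constant similarity by $O(t)$.

We compute orders from minors. Suppose that one $r\times r$ minor of a basis matrix dominates the others, and that the largest ratio of another minor to it is $\asymp t^\alpha$ with $\alpha>0$. Then the order is $\alpha$. Indeed, up to a row permutation the subspace is the range of $\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$, and up to sign the ratios are the entries and minors of $X$.

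Let $\Delta$ be the Vandermonde determinant of $\mu_1,\ldots,\mu_r$. For integers $0\le a_0<\cdots<a_{r-1}$, the Schur polynomial
\begin{equation}\label{schur}
\det[\mu_l^{a_i}]/\Delta
\end{equation}
is homogeneous of degree $\sum_i(a_i-i)$. If $a_i>i$ for $m$ values of $i$, each of its monomials contains at least $m$ different variables. If in addition its degree is $m$, it is the $m$th elementary symmetric polynomial \cite[Sections I.3 and I.5]{Mac95}.

\medskip
We now recall the assumptions of \cite{Xu23}. Let $A$ be in Jordan form, and let $\lambda_0$ be an eigenvalue whose largest block has size $k$. Let $W_\rho$ be the submatrix of $D$ in the last rows and first columns of the blocks of $\lambda_0$ that have size at least $\rho$. The \emph{generic condition} is that $W_1,\ldots,W_k$ are invertible. By Lidskii's theorem \cite{Lid66,MorBO97}, each eigenvalue of $A+tD$ tending to $\lambda_0$ then has the form
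\begin{equation}\label{lid}
\lambda_0+\mu t^{1/\rho}+o(t^{1/\rho}),\qquad \mu\ne0,\quad 1\le\rho\le k.
\end{equation}
A set $\Sigma$ of eigenvalues tending to $\lambda_0$ is \emph{separated} if no leading term of $\lambda_j(t)-\lambda_0$ occurs both inside and outside $\Sigma$. The next proposition is our point of comparison. For a single $\rho$ it is a gap metric counterpart of Xu's expansion.

\begin{proposition}\label{both}
If $A+tD$ is splitting, the generic condition holds at $\lambda_0$, and $\Sigma$ is separated, then $V_\Sigma$ has order at least $1/k$.
\end{proposition}
\begin{proof}
Take $\lambda_0=0$. Fix $1\le\rho\le k$ and $1/(\rho+1)<\beta<1/\rho$. We claim that the resolvent of $A+tD$ is $O(1/t)$ on the circle $|\lambda|=t^\beta$. Otherwise, along a sequence $t\to0$ there are points $\lambda$ on the circle and unit vectors $v\to u$ with $(A+tD-\lambda I)v=o(t)$. Then $Au=0$. Add the equations of a nilpotent block of size $j$ with the weights $\lambda^{j-1},\ldots,\lambda,1$. In the coordinates of that block this gives
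\[
\lambda^jv_0=t(Du)_{j-1}+o(t).
\]
So $u_0=0$ if $j\le\rho$, and $(Du)_{j-1}=0$ if $j>\rho$. Since $W_{\rho+1}$ is invertible (or void), $u=0$, a contradiction.

The spectral projector $P_\rho$ for the interior of the circle is therefore $O(t^{\beta-1})$. By (\ref{lid}) the enclosed set is invariant under $\sigma$, so $P_\rho$ is meromorphic in $t$, and hence analytic. Put $P_0=0$. The ranges of the projectors $P_\rho-P_{\rho-1}$ remain independent at $t=0$. By separation, the eigenvalues of order $t^{1/\rho}$ in $\Sigma$ form a set invariant under $\sigma^\rho$. Put the bases that Lemma~\ref{mono} gives for these sets side by side. The resulting matrix has full column rank at $0$ and varies by $O(t^{1/k})$.
\end{proof}

The second tool turns analytic examples into pencils of the same size. It is an elementary form of the correspondence between determinantal representations of a plane curve and sheaves on it \cite{CooT79,KerV12}. Its shearing step is familiar from the reduction of differential equations to Birkhoff form \cite{Tur63}.

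\begin{lemma}\label{lin}
Let $M(t)$ be splitting, with the same characteristic polynomial as a pencil $A_0+tD_0$ in which $D_0$ has distinct eigenvalues. Then $T(t)^{-1}M(t)T(t)=M(0)+tD$ for some $D$ and some analytic $T$ with $T(0)=I$. If $M$, $A_0$, $D_0$ and the eigenvalues of $D_0$ are real, then $T$ and $D$ can be chosen real.
\end{lemma}
\begin{proof}
The characteristic polynomial has no multiple roots, so the two matrices are similar over the field of meromorphic germs. After multiplication by a power of $t$, we have $MT=T(A_0+tD_0)$ with $T$ analytic and $\det T\not\equiv0$.

Suppose $\ker T(0)\ne0$. This subspace is invariant under $A_0$, and it has a complement spanned by eigenvectors of $D_0$. After a constant change of basis adapted to this decomposition,
\[
A_0=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad
D_0=\begin{bmatrix}D_{11}&0\\D_{21}&D_{22}\end{bmatrix}.
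\]
For $R=\diag(t^{-1}I,I)$, the matrix $TR$ is analytic and
\[
R^{-1}(A_0+tD_0)R=\begin{bmatrix}A_{11}&0\\D_{21}&A_{22}\end{bmatrix}
+t\begin{bmatrix}D_{11}&A_{12}\\0&D_{22}\end{bmatrix}.
\]
The new coefficient of $t$ has the eigenvalues of $D_0$, and $\det(TR)$ vanishes to a lower order than $\det T$. After finitely many such steps $T(0)$ is invertible, and we replace $T$ by $TT(0)^{-1}$. In the real case every step can be taken over the reals.
\end{proof}

From now on, $q_1,\ldots,q_m\ge2$ are pairwise coprime integers, and
\[
L=q_1\cdots q_m,\qquad \nu=q_1+\cdots+q_m.
\]
By the Chinese remainder theorem, for either sign there are integers $c_j$, determined modulo $q_j$ and coprime to $q_j$, such that
\begin{equation}\label{crt}
c_1/q_1+\cdots+c_m/q_m\equiv\pm1/L\pmod 1.
\end{equation}
For $n\ge2$ we can write $g(n,d)=L$ with $m\le d$ and $\nu\le n$. To do so, assign each maximal prime power in the least common multiple to one of the integers that it divides. For $n\ge5$ we can write $g(n)=L$ with $m\ge2$ and $\nu\le n$. Indeed, $g(6)=2\cdot3$, and for the other $n\ge5$ two consecutive integers near $n/2$ show that $g(n)>n$.

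\section{Perturbation with one assumption removed}\label{one}
We begin with an example that can be checked by hand.

\begin{example}
The pencil
\[
A+tD=\begin{bmatrix}0&1&0&1&0\\0&0&1&0&0\\0&t&0&0&0\\0&0&0&0&1\\t&0&-1&0&0\end{bmatrix}
\]
has the eigenvectors $(1,x,x^2,0,0)^T$ for $x^2=t$ and $(1,0,0,y,y^2)^T$ for $y^3=t$. For $x=t^{1/2}$ and $y=t^{1/3}$, both tend to $e_0$. Their span has the basis
\[
(1,\,t^{1/2},\,t,\,0,\,0)^T,\qquad(0,\,-t^{1/6},\,-t^{2/3},\,1,\,t^{1/3})^T.
\]
Its order is $1/2-1/3=1/6$, although $n=5$.
\end{example}

To combine many orders at once, let $p(\mu,t)=\mu^d+\sum_{i<d}p_i(t)\mu^i$ have analytic coefficients, and distinct roots for small $t\ne0$. Assume that $m\ge2$ and that
\begin{equation}\label{roots}
\text{$p$ has $q_j$ roots $\asymp t^{1/q_j}$ for each $j$, and its other roots are $O(t)$.}
\end{equation}
By (\ref{crt}) there are integers $1\le r_j<q_j$ and $c$ with $\sum_jr_j/q_j=c+1/L$. The sum lies strictly between $1/L$ and $m$, so $0<c<m$. Consider the scaled companion matrix
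\[
N(t)=\begin{bmatrix}
0&t^c&&&\\
&0&1&&\\
&&\ddots&\ddots&\\
&&&0&1\\
-t^{-c}p_0&-p_1&\cdots&-p_{d-2}&-p_{d-1}
\end{bmatrix}.
\]
All $p_i$ vanish at $0$, and $p_0=O(t^m)$. Thus $N$ is analytic and $N(0)=\diag(0,J_{d-1})$. A root $\mu$ has the eigenvector $(t^c,\mu,\mu^2,\ldots,\mu^{d-1})^T$.

Select $r_j$ roots from the $j$th group in (\ref{roots}). Let $r=\sum_j r_j$, let $\pi$ be the product of the selected roots, and let $\delta$ be their largest modulus. Then
\[
\pi\asymp t^{c+1/L},\qquad\delta=o(t^{1/L}).
\]
In the matrix of the selected eigenvectors, rows $0,\ldots,r-1$ have the minor $t^c\Delta$, and rows $1,\ldots,r$ have the minor $\pi\Delta$. By (\ref{schur}), every other minor is $t^c\Delta\,O(\delta)$ if it uses row $0$, and $\pi\Delta\,O(\delta)$ if it does not. The largest ratio to the dominant minor is $\pi/t^c\asymp t^{1/L}$. This proves the following lemma.

\begin{lemma}\label{two}
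For $m\ge2$ and $p$ as above, $N(t)$ is splitting, has characteristic polynomial $p$, satisfies $N(0)=\diag(0,J_{d-1})$, and has an invariant subspace of order $1/L$.
\end{lemma}

\begin{theorem}\label{drop}
\mbox{}
\begin{enumerate}
\item[(a)] Let $n\ge5$ and $A=\diag(0,J_{n-1})$. There is a splitting pencil $A+tD$ whose eigenvalues have pairwise different leading terms and which has an invariant subspace of order $1/g(n)$.
\item[(b)] Let $n\ge9$. There is a splitting $n\times n$ pencil $A+tD$, with $A$ an orthogonal projector, which satisfies the generic condition at both eigenvalues of $A$ and has an invariant subspace of order $1/g(n-\lfloor\sqrt{2n}\rfloor)$. The eigenvalues of this subspace all tend to $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $g(n)=L$ with $m\ge2$ and $\nu\le n$, and set
\[
A_0+tD_0=\diag(Z_{q_1}(t),\ldots,Z_{q_m}(t),0_{n-\nu})+t\diag(1,\ldots,n).
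\]
The matrix $D_0$ is triangular with distinct eigenvalues. The $j$th block has the characteristic polynomial $\prod_l(\lambda-lt)-t$, with $q_j$ factors. Its roots are $t^{1/q_j}(\omega+o(1))$, one for each $\omega$ with $\omega^{q_j}=1$. The other eigenvalues are $lt$ for $\nu<l\le n$. So the leading terms are different and (\ref{roots}) holds. Apply Lemma~\ref{two} and then Lemma~\ref{lin}.

(b) Since $n_0=n-\lfloor\sqrt{2n}\rfloor\ge5$, we can write $g(n_0)=L$ with $m\ge2$ and $\nu\le n_0$. The $q_j$ are distinct, so $m^2/2<n$ and $\nu+m\le n$. Let $C_j$ be the cyclic shift of size $q_j+1$. Let $A_0+tD_0$ be the direct sum of the blocks
\[
\diag(0_{q_j},1)+jtC_j\quad(1\le j\le m),\qquad 1+lt\quad(m<l\le n-\nu).
\]
The eigenvalues of $D_0$ are distinct. The $j$th block has the characteristic polynomial $\lambda^{q_j}(\lambda-1)-(jt)^{q_j+1}$. One root is analytic and equals $1+(jt)^{q_j+1}(1+o(1))$. The others are $t\mu$, where
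\[
\mu=t^{1/q_j}(x+o(1)),\qquad x^{q_j}=-j^{q_j+1}.
\]
Hence the pencil is splitting. The $\nu$ functions $\mu$ tend to $0$ and are permuted by continuation. They are therefore the roots of a monic polynomial with analytic coefficients, and it satisfies (\ref{roots}).

Take $N(t)$ from Lemma~\ref{two}, and let the diagonal matrix $\Lambda(t)$ contain the eigenvalues near $1$. Lemma~\ref{lin}, applied to $\diag(tN(t),\Lambda(t))$, gives a pencil with $A=\diag(0_\nu,I)$ and a subspace of order $1/L$. Finally, add a multiple of $I$ to $D$ so that both of its diagonal blocks are invertible. This gives the generic condition and changes no invariant subspace.
\end{proof}

In part (a) every set of eigenvalues is separated. In part (b) every eigenvalue moves by $O(t)$, while the order is $\exp(-(1+o(1))\sqrt{n\log n})$. So Proposition~\ref{both} needs both conditions, even if $1/k$ is weakened to a fixed negative power of $n$.

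\begin{remark}
The minors above show that the subspace in Lemma~\ref{two} lies within $O(\delta)$ of
\begin{equation}\label{curve}
U_r(\xi)=\Span\{e_0+\xi e_r,e_1,\ldots,e_{r-1}\}
\end{equation}
for $\xi=(-1)^{r-1}\pi/t^c$. Each $U_r(\xi)$ is invariant under $N(0)$. The slow motion thus follows a curve of invariant subspaces, and bounds on the distance to the \emph{nearest} invariant subspace do not detect it. These curves, and coordinates of the type $\pi/t^c$, are classical in the simultaneous resolution of the subregular singularity \cite{Slo80}.
\end{remark}

\section{The smallest fractional order}\label{exact}
In Lemma~\ref{two} the dimension of the subspace is dictated by (\ref{crt}). To prescribe it, we use a second construction.

The eigenvectors of $Z_{q_j}(t)$ are $(1,x,\ldots,x^{q_j-1})^T$ with $x^{q_j}=t$. Take any $1\le r_j<q_j$, and let $V_j(t)$ be spanned by the eigenvectors of $r_j$ roots that are consecutive on their circle. At $t=1$, any $r_j$ rows of this basis form a row scaled Vandermonde matrix with distinct nodes. By Cramer's rule, $V_j(t)$ consists of the vectors $v_j$ with
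\begin{equation}\label{graph}
v_{j,b}=\sum_{a<r_j}\kappa_{jba}\,t^{(b-a)/q_j}\,v_{j,a},\qquad r_j\le b<q_j,
\end{equation}
where the $\kappa_{jba}$ are nonzero constants. Put $V(t)=V_1(t)\oplus\cdots\oplus V_m(t)\subset\mathbb C^\nu$.

\begin{lemma}\label{chain}
There is a constant real invertible matrix $\left[\begin{smallmatrix}\Phi\\\Psi\end{smallmatrix}\right]$, where $\Phi$ has $\sum_jr_j$ rows, such that
\[
S(t)=\begin{bmatrix}t^{-1}\Phi\\\Psi\end{bmatrix}\quad\text{satisfies}\quad
S(t)V(t)=\range\begin{bmatrix}I\\X(t)\end{bmatrix},\qquad\|X(t)\|\asymp t^{1/L}.
\]
If $r_m=1$, then $\Phi v$ does not depend on the coordinate $v_{m,0}$.
\end{lemma}
\begin{proof}
Solve (\ref{crt}) with the minus sign, choosing the representatives $c_j$ in turn so that $\psi_j=\sum_{i\le j}c_i/q_i$ lies in $[0,1)$. Put $\psi_0=0$. Then
\[
0<|c_j|<q_j,\qquad0\le\psi_j\le\psi_m=1-1/L,\qquad c_m>0.
\]
Choose $0\le a_j<r_j\le b_j<q_j$ with $b_j-a_j=|c_j|$. For $v\in\mathbb C^\nu$ put $w_0=0$ and
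\[
(u_j,w_j)=\begin{cases}(v_{j,b_j},v_{j,a_j}),&c_j>0,\\(v_{j,a_j},v_{j,b_j}),&c_j<0.\end{cases}
\]
Let $\Phi v$ list, for each $j$, the difference $u_j-w_{j-1}$ and the coordinates $v_{j,a}$ with $a<r_j$ and $a\ne a_j$. If $r_m=1$, then $v_{m,0}=w_m$ does not occur in this list.

Let $v\in V(t)$ and $\|\Phi v\|\le1$. By (\ref{graph}),
\begin{equation}\label{step}
v_{j,b_j}=\kappa_{jb_ja_j}\,t^{|c_j|/q_j}\,v_{j,a_j}+O(1).
\end{equation}
Suppose $w_{j-1}=O(t^{-\psi_{j-1}})$. Then $u_j=O(t^{-\psi_{j-1}})$, because $\psi_{j-1}\ge0$. From (\ref{step}), $w_j=O(t^{-c_j/q_j}(|u_j|+1))$ if $c_j>0$, and $w_j=O(t^{-c_j/q_j}|u_j|+1)$ if $c_j<0$. In both cases $w_j=O(t^{-\psi_j})$. By induction and (\ref{graph}), $\|v\|=O(t^{-\psi_m})$.

This bound is attained. Take $u_1=1$ and make all other entries of $\Phi v$ zero. Then (\ref{step}) holds without the error term and determines $v$ block by block, with $w_m\asymp t^{-\psi_m}$. Hence $\Phi$ is bijective on $V(t)$, and
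\[
\max_{0\ne v\in V(t)}\|v\|/\|\Phi v\|\asymp t^{-1+1/L}.
\]
Complete $\Phi$ to an invertible matrix by a real $\Psi$. The maximum tends to infinity and $\|v\|\asymp\|\Phi v\|+\|\Psi v\|$. Therefore $\|X(t)\|=t\max\|\Psi v\|/\|\Phi v\|\asymp t^{1/L}$.
\end{proof}

For analytic scalar functions $f_1,\ldots,f_m$, set
\begin{equation}\label{defm}
M_0(t)=\diag\big(f_1(Z_{q_1}(t)),\ldots,f_m(Z_{q_m}(t))\big),\qquad M=SM_0S^{-1}.
\end{equation}
The eigenvalues of $M$ are the numbers $f_j(x)$ with $x^{q_j}=t$, and $S(t)V(t)$ is an invariant subspace. Both $M_0$ and $S^{-1}$ are analytic, so $M$ is analytic whenever $\Phi M_0(0)=0$.

It remains to match these eigenvalues with those of a pencil. Let $\chi$ be a monic polynomial with distinct roots, and let $\varphi$ be a polynomial of lower degree. Then $t$ times the companion matrix of $\chi-\varphi/t$ is a pencil, which we denote by $B_{\varphi,\chi}(t)$. Its coefficient of $t$ is the companion matrix of $\chi$, and its eigenvalues are the numbers $ty$ with $\varphi(y)=t\chi(y)$.

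\begin{theorem}\label{main}
Let $1\le r<n$. The smallest order of an $r$-dimensional invariant subspace of a splitting $n\times n$ pencil is exactly $1/g(n,\min\{r,n-r\})$. The same holds for splitting analytic matrix functions.
\end{theorem}
\begin{proof}
By (\ref{bound}), it suffices to construct a pencil. Passing to adjoints and orthogonal complements preserves gaps, so we assume $r\le n/2$. Write $g(n,r)=L$ with $m\le r$ and $\nu\le n$. If $m=1$, then $L=n$, and (\ref{graph}) shows that $Z_n(t)$ is an example.

Let $m\ge2$, and let $q_m$ be the smallest $q_j$. With $r_m=1$, the sum $\sum_jr_j$ takes every value from $m$ to $\bar r=1+\sum_{j<m}(q_j-1)$. Moreover, $2\bar r-\nu\ge q_1-q_m\ge0$. Choose the $r_j$ with $r_m=1$ and sum $r'=\min\{r,\bar r\}$. Then $0\le r-r'\le n-\nu$. Put
\[
\varphi(y)=\prod_{j<m}(y-j)^{q_j},\qquad\chi(y)=\prod_{l=1}^{\nu}(y+l).
\]
The function $\varphi/\chi$ has a zero of order $q_j$ at $y=j$ for $j<m$, and a zero of order $q_m$ at infinity. Near the $j$th zero it equals $x^{q_j}$ in a suitable local coordinate $x$. Write $y=y_j(x)$ there. The function $y_j$ is analytic for $j<m$, and $y_m$ has a simple pole. So $B_{\varphi,\chi}$ is splitting, and its eigenvalues are
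\[
f_j(x)=x^{q_j}y_j(x),\qquad x^{q_j}=t,\quad 1\le j\le m.
\]
Use these $f_j$ in (\ref{defm}). The first $m-1$ blocks of $M_0(0)$ vanish, and the last is a multiple of $J_{q_m}^{q_m-1}=e_0e_{q_m-1}^T$. Since $r_m=1$, Lemma~\ref{chain} gives $\Phi M_0(0)=0$. Lemma~\ref{lin} now yields a splitting $\nu\times\nu$ pencil with an $r'$-dimensional invariant subspace of order $1/L$. Its eigenvalues tend to $0$. Append a constant diagonal block of size $n-\nu$ with distinct nonzero entries, and add $r-r'$ of the new unit vectors to the subspace.
\end{proof}

Thus the smallest order is $1/n$ for eigenvectors, and it is already about $4/n^2$ for planes. Because Lemma~\ref{chain} allows any $r_j$, it also covers a selection of eigenvalues that is common in applications.

\begin{corollary}\label{left}
Let the $q_j$ be odd. There is a real splitting pencil of size $\nu+m$, with no eigenvalue on the imaginary axis for small $t>0$, whose invariant subspace for the open left half plane has order $1/L$.
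\end{corollary}
\begin{proof}
Take monic polynomials $\chi_j$ of degree $q_j+1$. Choose all their roots negative and distinct, and such that the sums $\tau_j$ of the roots of $\chi_j$ are distinct. The pencil $B_{y^{q_j},\chi_j}$ has one analytic eigenvalue $1+\tau_jt+O(t^2)$. Its other eigenvalues are $f_j(x)=x^{q_j}y_j(x)$ with $x^{q_j}=t$, where $y_j$ is the local inverse of $y\mapsto y\chi_j(y)^{-1/q_j}$. The function $y_j$ has real coefficients, and $y_j'(0)>0$.

Since $q_j$ is odd, no root $x$ is imaginary. For small $t$, therefore, $\operatorname{Re}f_j(x)$ has the sign of $\operatorname{Re}x$. Define $V_j$ by the roots with $\operatorname{Re}x<0$, which are consecutive. In (\ref{defm}) we have $M_0(0)=0$, so $M$ is analytic. Append the $m$ eigenvalues near $1$ as a diagonal block, and apply the real case of Lemma~\ref{lin} with the direct sum of the pencils $B_{y^{q_j},\chi_j}$.
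\end{proof}

Next we fix the matrix $A$ and allow analytic perturbations. The case of one Jordan block is known \cite{GohLR86,RanRR93}, and its short proof is included for comparison.

\begin{theorem}\label{jordan}
Let $A\in\mathbb C^{n\times n}$, $n\ge2$, have a single eigenvalue. Among splitting analytic $M(t)$ with $M(0)=A$, the smallest order of an invariant subspace is $1/n$ if $A$ has one Jordan block, and $1/g(n)$ otherwise.
\end{theorem}
\begin{proof}
We may assume that $A$ is nilpotent and in Jordan form. Let $A=J_n$. The matrix with rows $e_0^TM(t)^i$, $0\le i<n$, equals $I$ at $0$ and transforms $M$ to companion form. The eigenvalues are $O(t^{1/n})$, so (\ref{schur}) shows that every order is at least $1/n$. The pencil $Z_n(t)$ attains this value.

Now let $A$ have several blocks, with the smallest first, of size $b\le n/2$. By (\ref{bound}), one example suffices. Write $g(n)=L$ with $\nu\le n$ and with $q_m$ the largest $q_j$. Then $m<q_m$ and $m\le n/2\le n-b$. Put $s=\min\{m,b\}$ and $r=m+s-1$. By (\ref{crt}), choose positive integers $c_j$ and an integer $c$ with $\sum_jc_j/q_j=c+1/L$ and $c_m/q_m>c_j/q_j$ for $j<m$. The fractions $c_j/q_j$ are distinct, so
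\[
p(\mu,t)=\prod_{j=1}^m(\mu^{q_j}-t^{c_j})\prod_{l=1}^{n-\nu}(\mu-l)
\]
has distinct roots for small $t\ne0$. Define polynomials $h_i$ and integers $\ell_i$ by
\[
\begin{array}{lll}
h_i=\mu^i,&\ell_i=i-s+1,&0\le i<b,\\[2pt]
h_i=\mu^{s+i-b}(\mu-1)^{b-s},\quad&\ell_i=i-b-m+1,\quad&b\le i<n.
\end{array}
\]
Each $h_i$ is monic of degree $i$. Hence $\mu h_i\equiv\sum_lC_{il}(t)h_l\pmod p$ defines a polynomial matrix $C(t)$, with the eigenvector $(h_i(\mu))_i$ for each root $\mu$ of $p$.

Let $\gamma_i=0$ for $i<b$. For $i\ge b$, let $\gamma_i$ be constant on each Jordan block, increase by $1$ from one block to the next, and satisfy $\gamma_{b+m-1}=c$. For a large integer $K$ set
\[
E=\diag(t^{K\ell_i-\gamma_i}),\qquad M=t^KECE^{-1},\qquad
M_{il}=t^{K(1+\ell_i-\ell_l)+\gamma_l-\gamma_i}C_{il}.
\]
If $i\ne b-1,n-1$, the only nonzero entry in row $i$ is $M_{i,i+1}=t^{\gamma_{i+1}-\gamma_i}$. It is $1$ inside a Jordan block and $t$ between blocks. In row $b-1$ only the columns $l\le b$ occur, and for these $\ell_l\le\ell_{b-1}=b-s$. For row $n-1$, note that $\ell_{n-1}=n-b-m\ge b-s$, so $\ell_{n-1}$ is the largest $\ell_l$. For large $K$, both rows are therefore polynomials that vanish at $0$. Thus $M$ is splitting and $M(0)=A$.

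Let $\omega$ be a primitive $q_m$th root of unity. Select the $r$ roots
\[
t^{c_j/q_j}\quad(j<m),\qquad\omega^lt^{c_m/q_m}\quad(0\le l<s),
\]
and let $F$ be the matrix of their eigenvectors for $C$. Then $EF$ is a basis of an invariant subspace of $M$. Exactly $r-1$ of the $\ell_i$ are negative, and the only zero ones are $\ell_{s-1}$ and $\ell_{b+m-1}$. So just two sets of $r$ rows minimize $\sum\ell_i$. Call them $I_0$ and $I_1$, with $s-1\in I_0$ and $b+m-1\in I_1$.

Expand the rows of $F$ into monomials. The lowest exponents for $I_0$ are $0,\ldots,r-1$, so $\det F_{I_0}=\pm\Delta(1+o(1))$. For $I_1$ they are $0,\ldots,r$ without $s-1$. By (\ref{schur}), $\pm\det F_{I_1}/\Delta$ is the $m$th elementary symmetric polynomial plus terms of higher degree, each containing at least $m$ different roots. The largest products of $m$ different selected roots use the first $m-1$ roots and one of the others. Therefore
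\[
\det F_{I_1}=\pm\Delta\,t^{c+1/L}\big(1+\omega+\cdots+\omega^{s-1}+o(1)\big).
\]
The geometric sum is nonzero because $s<q_m$. Since $\gamma_{b+m-1}-\gamma_{s-1}=c$, the ratio of the minors $I_1$ and $I_0$ of $EF$ is $\asymp t^{1/L}$. The ratio of any other minor to the minor $I_0$ is $O(t^{K-K_0})$, with $K_0$ independent of $K$. For large $K$ the order is $1/L$.
\end{proof}

\section{The limit subspace}\label{limit}
We turn from the rate to the limit itself. The position of a subspace on the curve (\ref{curve}) records a product of eigenvalues, and this can encode a hard problem.

Let $A=\diag(0,J_{n-1})$ and $1\le r<n$, and let $d_1,\ldots,d_n$ be distinct positive integers. Define $D$ by
\[
D_{ii}=\begin{cases}d_i,&0<i<r,\\d_{i+1},&r<i<n,\end{cases}\qquad
\begin{bmatrix}D_{00}&D_{0r}\\D_{r0}&D_{rr}\end{bmatrix}
=\begin{bmatrix}0&1\\-d_rd_{r+1}&d_r+d_{r+1}\end{bmatrix},
\]
with all other entries zero. Put $\phi_i(\mu)=(\mu-d_1)\cdots(\mu-d_i)$ and $\phi_0=1$. For $\mu\in\{d_1,\ldots,d_n\}$, substitution shows that $(A+tD)v=t\mu v$, where
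\[
v_0=t^r\phi_{r-1}(\mu),\qquad v_i=t^i\mu\phi_{i-1}(\mu)\quad(1\le i\le r),\qquad v_i=t^i\phi_i(\mu)\quad(r<i<n).
\]
Take the eigenvectors for an index set $\Sigma$ of size $r$. The minors with the lowest power of $t$ come from rows $0,\ldots,r-1$ and from rows $1,\ldots,r$. Their coefficients are $\phi_{r-1}(0)\Delta$ and $\Delta\prod_{j\in\Sigma}d_j$, where $\Delta$ is the Vandermonde determinant of the selected $d_j$. Comparison with the minors of (\ref{curve}) gives
\begin{equation}\label{lim}
V_\Sigma(0)=U_r\left(\frac{\prod_{j\in\Sigma}d_j}{d_1\cdots d_{r-1}}\right).
\end{equation}

\begin{theorem}\label{hard}
The following problem is NP-hard. Given a splitting integer pencil $A+tD$ with $A=\diag(0,J_{n-1})$, and a rational basis of an invariant subspace $U$ of $A$, decide whether $U$ is a limit of invariant subspaces of $A+tD$ as $t\to0^+$.
\end{theorem}
\begin{proof}
It is NP-complete to decide whether $r$ out of $n>r$ given distinct triples cover $\{1,\ldots,3r\}$ \cite{GarJ79}. We use the usual encoding of this problem as a subset product. Label the elements by the first $3r$ primes, let $P$ be the product of all the labels, and let $d_j$ be the product of the labels in the $j$th triple. A set $\Sigma$ of $r$ triples is a cover exactly when $\prod_{j\in\Sigma}d_j=P$. By (\ref{lim}), a cover exists exactly when $U=U_r(P/(d_1\cdots d_{r-1}))$ is a limit. Both $D$ and $U$ are computed in polynomial time.
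\end{proof}

\section{Conclusions}\label{con}
For splitting pencils, the generic condition and separation together give invariant subspaces an order of at least $1/k$. With only one of the two, the order can be $\exp(-(1+o(1))\sqrt{n\log n})$. We found the exact smallest order for each matrix size and subspace dimension and, under analytic perturbations, for each matrix with a single eigenvalue. Any extension of \cite{Xu23} to arbitrary $D$ has to allow these orders, and it cannot recognize the limit subspaces in polynomial time unless $\mathrm{P}=\mathrm{NP}$. For linear perturbations of a prescribed $A$, our results give the smallest order for $J_n$ and, when $n\ge5$, for $\diag(0,J_{n-1})$. We have not determined it for general Jordan structures.

\end{document}
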